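# Fractional power iteration for stochastic principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic principal component analysis (SPCA) and its lazy variant approximate an $m\times n$ matrix $X$, $m\ge n$, within a factor of order $\sqrt n$ of the best rank-$k$ spectral error. We determine how far this factor can be lowered without additional matrix-vector products. For every fixed $k$ and $T\ge 2k$, the best factor achievable with $T$ products with $X$ or $X^\top$ is
$$\Theta\big(n^{k/(2(T-k))}\big).$$
The lower bound holds for all adaptive algorithms. It is attained by a new algorithm, Fractional SPCA, which divides the benefit of a single product among several principal directions and needs no information about the spectrum. Thus each further product lowers the exponent. For Krylov methods of any block size, we prove that the exponent can fall only once every $k$ products. They are polynomially suboptimal whenever $k$ does not divide $T$.

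## I. Stochastic Approximation on a Fixed Budget

Stochastic methods for dimensionality reduction access a dataset $X\in\mathbb R^{m\times n}$ through the products $x\mapsto Xx$ and $u\mapsto X^\top u$. We consider randomized algorithms that make at most $T$ products, chosen adaptively, and then output a matrix $\widehat X$. The *factor* achieved is $\|X-\widehat X\|/\sigma_{k+1}$, where the norm is spectral and $\sigma_{k+1}$ is the $(k+1)$st singular value of $X$. Transposing if necessary, we take $m\ge n>k$. Arithmetic is exact.

### A. SPCA and Lazy SPCA

SPCA [2] draws a Gaussian matrix $\Omega\in\mathbb R^{n\times l}$, forms $U=X\Omega$, and projects $X$ onto the span of $U$. Wojnowicz, Nguyen, Li and Zhao [1] observed that $U$ need not be orthonormalized. Their Lazy SPCA works directly with $U^\top X$. Both methods use $T=2l$ products. For $k\ge2$ and $l\ge k+2$, they share the guarantee ([1, Corollary 1], [2, Theorem 1.1])
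$$\mathbb E\|X-UU^+X\|\le\Big[1+\frac{4\sqrt l}{l-k-1}\sqrt n\Big]\sigma_{k+1}.\tag{1}$$

Witten and Candès [3] showed that the dependence on $\sqrt n$ is sharp for this procedure. Epperly and Webber [4] found the exact worst case in the Frobenius norm. These results concern test matrices chosen independently of $X$.

### B. Krylov methods

The standard way to improve (1) is power iteration [2], [5]. With $r$ alternating block products, each of width about $k$, the factor becomes $O(n^{1/(2r-2)})$ [6], [7]. To our knowledge, no published guarantee for a fixed budget $T$ and arbitrary $X$ has an exponent below
$$\frac1{2(\lfloor T/k\rfloor-1)}.\tag{2}$$
In particular, the known factor remains $\sqrt n$ until $T=3k$.

A *chain* is a sequence $g,Xg,X^\top Xg,\dots$ or $g,X^\top g,XX^\top g,\dots$ with $g$ standard Gaussian. Take $T$ independent starting vectors on each side, and extend their chains by $T$ products in total. The lengths may be chosen adaptively. We call an algorithm a *Krylov method* if every vector it multiplies or receives is a linear combination of members of these chains. This covers SPCA, Lazy SPCA, subspace iteration, and block or single-vector Lanczos [8], [9].

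Existing lower bounds for adaptive algorithms show that Krylov methods are optimal up to constant or logarithmic factors in the number of products [10], [11], [12]. Such bounds do not determine the exponent of $n$ at a given budget. The closest is that of Simchowitz, El Alaoui and Recht [10]. For a symmetric matrix with $k$ spikes of size $\sigma$, they bound the growth of the smallest squared overlap by roughly $\sigma^{9T/k}$. The corresponding sharp rate in our setting is $\sigma^{2(T/k-1)}$.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $S$ | Target factor $n^{k/(2(T-k))}$ |
| $\omega_i,\ u_i,\ y_i$ | Test vector, $u_i=X\omega_i$, $y_i=X^\top u_i$ |
| $P_i,\ P_i'$ | Orthogonal projectors onto $\langle y_1,\dots,y_i\rangle^\perp$ and $\langle u_1,\dots,u_i\rangle^\perp$ |
| $X_i,\ e_i$ | Deflated matrix $XP_i$ and error $\lVert P_i'X\rVert$ |
| $\lceil x\rceil_2$ | Least number $2^j\ge x$ with $j\in\mathbb Z$ |

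### C. Fractional SPCA

Proposition 1 constructs $k$ test vectors, using $T$ products in all, such that $UU^+X$ achieves the factor $O(n^{k/(2(T-k))})$. Proposition 2 shows that no algorithm does better, even with an output of unrestricted rank. With the budget of Lazy SPCA, the $\sqrt n$ in (1) can therefore be replaced, with any fixed success probability, by
$$n^{k/(4l-2k)},$$
and by no smaller power.

Proposition 2 also shows that Krylov methods cannot improve on (2). Beating $\sqrt n$ takes them $3k$ products, whereas $2k+1$ suffice. Finally, it shows that small blocks are necessary: a single block of more than $T-2k$ products forces the factor $\sqrt n$.

Several ingredients have precedents. Finding directions one at a time by deflation is classical; see [14] for a gap-free analysis. Adding noise so that one random sample can be reused is familiar from adaptive data analysis [15]. Our schedule resembles the Spectral Tetris construction of tight frames [16]. The lower bound adapts the determinant method of [10] and the reduction of adaptive queries to Krylov spaces in [11], [13].

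## II. THEORY

### A. Overview

The following outline is motivation only.

1. Suppose $X$ has $k$ singular values of size $S$ and the others are of size 1. One product multiplies the leading coordinates of a Gaussian vector by $S$. Power iteration spends this gain on one direction.
2. The gain can be divided. Take $k=2$ and $h=X^\top g$. The mixture $z=g_1+S^{-1/2}h$, with $g_1$ an independent Gaussian, has leading coordinates of size $S^{1/2}$. Given $z$, the leading coordinates of $h$ still have standard deviation of order $S^{1/2}$ in *every* direction. After the direction found from $z$ is removed, $h$ supplies a gain $S^{1/2}$ in the other direction (Lemma 2).
3. For general $X$, the mixing weights must depend on the data. Rounding them to powers of two limits the information they reveal (Lemma 3). An induction then converts the gains into an error bound (Proposition 1).
4. For the lower bound, two $k\times k$ matrices record what is known about the leading left and right singular spaces. A ratio of determinants grows by a controlled amount with each product (Proposition 2).

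### B. Fractional SPCA

Fix $0<\delta<1$. In this subsection, $\lesssim$ and $\gtrsim$ hide positive constants depending only on $k$ and $\delta$.

#### 1) Construction of $U$

Write $T=(q+2)k+a$ with $q\ge0$ and $0\le a<k$, and put $\rho=S^{a/k}$. Then
$$S^{q+1}\rho=\sqrt n,\qquad 1\le\rho\le S\le\sqrt n.\tag{3}$$
Each of the $k$ directions will receive $q+2$ products of its own and a gain $\rho$ from the $a$ spare products.

We use the notation of Table I, with $P_0$ and $P_0'$ equal to the identity. Set
$$(B,\Pi_i)=\begin{cases}(X^\top,P_i)&q\text{ even},\\ (X,P_i')&q\text{ odd}.\end{cases}$$
Call the codomain of $B$ the *starting space*. The spare products form the *reservoir* $H=BG=[h_1,\dots,h_a]$, where $G$ is standard Gaussian. Put $h_0=0$.

For $a\ge1$, define
$$j_i=\lceil ia/k\rceil,\qquad \kappa_i=ia/k-j_i+1\in(0,1].$$
Step $i$ *opens* a column if $j_i=j_{i-1}+1$, and *continues* one if $j_i=j_{i-1}$. In these two cases, $S^{\kappa_i}$ equals $(\rho/S)S^{\kappa_{i-1}}$ and $\rho S^{\kappa_{i-1}}$, respectively. Let
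$$f_i=\begin{cases}\rho h_{j_i}+Sh_{j_i-1}&\text{if step }i\text{ opens},\\ S^{\kappa_i}h_{j_i}&\text{if step }i\text{ continues}.\end{cases}\tag{4}$$

At step $i=1,\dots,k$, draw a standard Gaussian $g_i$ in the starting space and set
$$\beta_i=\frac S{\sqrt n}\|\Pi_{i-1}H\|_F,\qquad \theta_i=\lceil\beta_i\rceil_2,\qquad z_i=g_i+\frac{f_i}{\theta_i}.\tag{5}$$
The sequences $\beta_i$ and $\theta_i$ are nonincreasing. If $a=0$, simply set $z_i=g_i$.

Starting from $x_0=\Pi_{i-1}z_i$, obtain $x_1,x_2,\dots$ by multiplying alternately by $X_{i-1}$ and $X_{i-1}^\top$. Begin with $X_{i-1}$ if $q$ is even and with its transpose otherwise, so that $x_q\in\mathbb R^n$. With new independent standard Gaussians $\xi_{is}$, set
$$w_i=\frac{x_q}{\|x_q\|},\qquad \omega_i=P_{i-1}\sum_{s\le i}\xi_{is}w_s.\tag{6}$$
The step ends by computing $u_i$ and $y_i$. We stop early if $\beta_i$, $x_q$ or $u_i$ vanishes. The columns of $U$ are the nonzero $u_i$ obtained.

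For $s<i$ we have $u_s^\top u_i=y_s^\top\omega_i=0$, so these columns are orthogonal. Also $u_s^\top X_i=y_s^\top P_i=0$ for $s\le i$. Hence
$$X_i=P_i'XP_i,\qquad \|\Pi_iB\|\le e_i.\tag{7}$$

#### 2) Effect of reusing the reservoir

We begin with a standard estimate.

**Lemma 1.** *Let $Y$ be a Gaussian vector with any mean and covariance, and let $s^2=\mathbb E\|Y\|^2$. For $0<\eta\le1$, we have $\eta s\le\|Y\|\le s/\eta$ with probability at least $1-3\eta$.*

*Proof.* We may assume $s=1$. Markov's inequality bounds the upper tail by $\eta^2$. Rotate so that the coordinates are independent, with means $\mu_j$ and variances $\nu_j$. Since $e^{-x}\le(1+2x)^{-1/2}$ for $x\ge0$,
$$\mathbb Ee^{-t\|Y\|^2}=\prod_j\frac{e^{-t\mu_j^2/(1+2t\nu_j)}}{\sqrt{1+2t\nu_j}}\le\prod_j\big(1+2t(\nu_j+\mu_j^2)\big)^{-1/2}\le(1+2t)^{-1/2}.$$
Taking $t=1/(2\eta^2)$ bounds the lower tail by $e^{1/2}\eta$. ∎

Suppose $a\ge1$. Because $\theta_i$ depends on $H$, the vectors $z_i$ need not be conditionally Gaussian. We therefore introduce an *auxiliary run* for each $o\in\mathbb Z^k$. It uses the same $G,g_i,\xi_{is}$ as the true run, but replaces the rule for $\theta_i$ by
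$$\theta_i=\min\{\theta_{i-1},\,2^{o_i}\lceil\bar\beta_i\rceil_2\},\qquad \bar\beta_i^2=\mathbb E[\beta_i^2\mid\mathcal F_{i-1}],\qquad\theta_0=\infty.$$
Here $\mathcal F_i$ is generated by that run's $z_s$ and $\xi_{st}$ for $s\le i$. In an auxiliary run, $\theta_i$, $\Pi_{i-1}$ and $X_{i-1}$ are $\mathcal F_{i-1}$-measurable. In any run, write
$$\Psi_i=BB^\top(BB^\top+\theta_i^2I)^{-1}.$$

**Lemma 2.** *In an auxiliary run, $H$ and $z_i$ are Gaussian given $\mathcal F_{i-1}$, and*
$$\operatorname{Cov}(z_i\mid\mathcal F_{i-1})\succeq\frac{\rho^2}{k}\Psi_i.$$

*Proof.* Work in an eigenbasis of $BB^\top$. Initially the rows of $H$ are independent Gaussian vectors. Given $\mathcal F_{i-1}$, each coordinate of $z_i$ is a known linear function of one row plus independent unit Gaussian noise. Conditioning on $z_i$ therefore keeps the rows independent and Gaussian. Unopened columns remain independent of everything observed.

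Fix a coordinate with eigenvalue $s^2>0$. Let $\pi_i$ be the reciprocal of the variance of that coordinate of $h_{j_i}$ given $\mathcal F_i$. We claim
$$\pi_i\le i\,\big(s^{-2}+S^{2\kappa_i}\theta_i^{-2}\big).\tag{8}$$
At the first step, $\pi_1=s^{-2}+\rho^2\theta_1^{-2}$ and $\rho=S^{\kappa_1}$. At a continuing step,
$$\pi_i=\pi_{i-1}+S^{2\kappa_i}\theta_i^{-2}.$$
At a later opening step, the preceding column acts as additional noise, so
$$\pi_i=s^{-2}+\frac{\rho^2\theta_i^{-2}}{1+S^2\theta_i^{-2}/\pi_{i-1}}\le s^{-2}+(\rho/S)^2\pi_{i-1}.$$
The recurrences for $\kappa_i$, together with $\theta_i\le\theta_{i-1}$, give (8) by induction.

At an opening step, this coordinate of $z_i$ has conditional variance at least $\rho^2s^2/\theta_i^2$. At a continuing step, its variance is at least
$$\frac{\rho^2S^{2\kappa_{i-1}}}{\theta_i^2\pi_{i-1}}\ge\frac{\rho^2}{k(\theta_i^2/s^2+1)}.$$
Both bounds imply the claim. ∎

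The true run coincides with the auxiliary run indexed by the random vector $o^*$, defined successively by
$$2^{o_i^*}=\lceil\beta_i\rceil_2/\lceil\bar\beta_i\rceil_2.$$
This recursion is valid because $\beta_i$ and $\bar\beta_i$ depend on $o$ only through $o_1,\dots,o_{i-1}$.

We also check that the steps are well defined. If $i\le\operatorname{rank}X$, then $\Pi_{i-1}B$ and $X_{i-1}$ are nonzero. By the proof of Lemma 2, the conditional covariance of $h_{j_i}$ is positive definite on $\operatorname{im}B$. Thus $\bar\beta_i>0$ and $\beta_i>0$ almost surely in each of the countably many auxiliary runs. The independent Gaussians $g_i$ and $\xi_{ii}$ then give $x_q\ne0$ and $u_i\ne0$ almost surely.

In particular, if $\operatorname{rank}X\le k$, the columns of $U$ span $\operatorname{im}X$ and the error is zero. We now assume $\operatorname{rank}X>k$.

Let $V$ hold $k$ leading right singular vectors of $B$. Let $g_i^\circ$ be $g_i$ for even $q$, and its projection onto $\operatorname{im}X$ for odd $q$. Choose a leading singular pair of $X_i$ by a fixed measurable rule. Let $\tilde v_i$ be its right vector for even $q$ and its left vector for odd $q$.

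**Lemma 3.** *With probability at least $1-\delta$, the true run satisfies the following for all $s\le i\le k$.*

1. $|\xi_{is}|\lesssim1$, $\ \|g_i^\circ\|\lesssim\sqrt n$, $\ \|V^\top G\|_F\lesssim1$, *and* $\ \|B(I-VV^\top)G\|_F\lesssim\sqrt n\,\sigma_{k+1}$.
2. $\|u_i\|\gtrsim\|X_{i-1}w_s\|$.
3. $(\tilde v_{i-1}^\top z_i)^2\gtrsim\rho^2\,\tilde v_{i-1}^\top\Psi_i\tilde v_{i-1}$. *When $a=0$, the right side is replaced by 1.*

*Proof.* Part 1 follows from Lemma 1. So does part 2, since $u_i=\sum_s\xi_{is}X_{i-1}w_s$ is Gaussian given everything drawn before these coefficients. When $a=0$, part 3 also follows directly. Choose the constants so that these statements fail with total probability at most $\delta/3$.

Let $a\ge1$, and let $N$ be a positive integer. If $|o_i^*|>N$, then $\beta_i/\bar\beta_i\notin[2^{-N},2^N]$. Consider the first such index, and apply Lemma 1 conditionally in every auxiliary run whose earlier offsets lie in $[-N,N]$. This gives
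$$\Pr\big(\max_i|o_i^*|>N\big)\le3k(2N+1)^k2^{-N}.$$
Choose $N=N(k,\delta)$ to make this at most $\delta/3$.

In each fixed auxiliary run, Lemmas 1 and 2 give part 3 with constant $\eta^2/k$, except with probability $3k\eta$. Take $\eta=\delta/(9k(2N+1)^k)$. With probability at least $1-\delta/3$, part 3 then holds simultaneously in all runs with offsets in $[-N,N]$. ∎

#### 3) Theoretical results

We now show that these estimates suffice for every spectrum.

**Proposition 1 (Fractional SPCA).** *For every $X$ and $T\ge2k$, the construction uses at most $T$ products and gives a matrix $U$ with at most $k$ columns. With probability at least $1-\delta$,*
$$\|X-UU^+X\|\le C(k,\delta)\,n^{k/(2(T-k))}\,\sigma_{k+1}.$$

*Proof.* The reservoir costs $a$ products and each step costs $q+2$, for a total of $T$.

Work on the event of Lemma 3. We may assume $e_k>S\sigma_{k+1}$, so that $e_i>S\sigma_{k+1}$ for all $i\le k$. We prove by induction that
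$$\|u_s\|\gtrsim e_{s-1}/S\qquad(1\le s\le k).\tag{9}$$
The constant may change at each of the $k$ steps.

Suppose (9) holds for $s\le i$. For $x\in\mathbb R^n$, put $c_s=u_s^\top Xx/\|u_s\|^2$. Then
$$P_i'Xx=X\Big(x-\sum_{s\le i}c_s\omega_s\Big).$$
The vector in parentheses is orthogonal to $y_1,\dots,y_i$, so $X$ may be replaced by $X_i$ on the right. Since $u_s=P_{s-1}'u_s$, we have $|c_s|\le e_{s-1}\|x\|/\|u_s\|\lesssim S\|x\|$. Moreover, $X_i\omega_s=\sum_{t\le s}\xi_{st}X_iw_t$. Therefore
$$\|P_i'X-X_i\|\lesssim S\max_{s\le i}\|X_iw_s\|,\tag{10}$$
where both sides are zero for $i=0$.

Let $i<k$ and write $e=e_i$. If the left side of (10) exceeds $e/4$, part 2 of Lemma 3 gives (9) for $i+1$. We may thus assume
$$\|P_i'X-X_i\|\le e/4,\qquad\text{and hence}\qquad\|X_i\|\ge3e/4.\tag{11}$$

*Location of the leading singular vectors.* Let $X_iv=\|X_i\|v'$ be the chosen leading singular pair. Let $x$ be the component of $v$ along right singular vectors of $X$ with singular values below $e/8$. By (11),
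$$\tfrac34e\|x\|^2\le\|X_i\|\,v^\top x\le\|X_ix\|\le\|Xx\|+\tfrac14e\|x\|\le\tfrac38e\|x\|.$$
So $\|x\|\le1/2$. Since $P_iv=v$, we have $v'=Xv/\|X_i\|$. Its corresponding component is $Xx/\|X_i\|$, of norm at most $1/12$. In either parity, at least $3/4$ of the squared norm of $\tilde v_i$ lies on eigenvalues of $BB^\top$ that are at least $e^2/64$.

*Quality of the starting vector.* For $a\ge1$, (7) and Lemma 3 give
$$\|\Pi_iH\|_F\le\|\Pi_iB\|\,\|V^\top G\|_F+\|B(I-VV^\top)G\|_F\lesssim e+\sqrt n\,\sigma_{k+1}.$$
Thus $\theta_{i+1}\lesssim Se/\sqrt n+S\sigma_{k+1}\lesssim e$. It follows that $\tilde v_i^\top\Psi_{i+1}\tilde v_i\gtrsim1$, and so
$$|\tilde v_i^\top z_{i+1}|\gtrsim\rho.\tag{12}$$
This also holds for $a=0$, where $\rho=1$.

Replacing $g_{i+1}$ by $g_{i+1}^\circ$ changes neither (12) nor $w_{i+1}$. Indeed, for odd $q$ the discarded component is annihilated by $X_i^\top$. Make this replacement in the analysis. By (4) and (5),
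$$\|x_0\|\le\|g_{i+1}^\circ\|+2S\|\Pi_iH\|_F/\theta_{i+1}\lesssim\sqrt n,$$
with the second term absent if $a=0$.

*Power iteration.* Since $\|x_j\|^2=x_{j-1}^\top x_{j+1}$, the ratios $\|x_{j+1}\|/\|x_j\|$ are nondecreasing. Also $\|x_{q+1}\|\ge\|X_i\|^{q+1}|\tilde v_i^\top z_{i+1}|$. By (3), (11) and (12),
$$\|X_iw_{i+1}\|=\frac{\|x_{q+1}\|}{\|x_q\|}\ge\Big(\frac{\|x_{q+1}\|}{\|x_0\|}\Big)^{1/(q+1)}\gtrsim e\Big(\frac\rho{\sqrt n}\Big)^{1/(q+1)}=\frac eS.$$
Part 2 of Lemma 3 completes the induction.

*The final error.* Applying (10) with $i=k$ gives $e_k\lesssim S\|X_k\|$. Let $\omega_{k+1}$ be a leading unit right singular vector of $X_k$. It is orthogonal to $y_1,\dots,y_k$. The vectors $\omega_1,\dots,\omega_{k+1}$ therefore have norms $\lesssim1$, and their images under $X$ are orthogonal with norms $\gtrsim e_k/S$.

Hence $\|Xx\|\gtrsim(e_k/S)\|x\|$ on their $(k+1)$-dimensional span. The min-max principle gives $\sigma_{k+1}\gtrsim e_k/S$. ∎

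### C. Lower bounds

In this subsection, hidden constants depend only on $T$ and $\delta$.

#### 1) Construction of $X$

It suffices to take $m=n$, since we can append zero rows. Let
$$X=W\Sigma O^\top,$$
where $W$ and $O$ are independent Haar orthogonal matrices. The diagonal matrix $\Sigma$ begins with $k$ entries equal to a number $\sigma\ge1$, to be chosen later. Its other entries take the values $\zeta_j=j/(T+1)$, $1\le j\le T+1$, each at least $\lfloor(n-k)/(T+1)\rfloor$ times. For large $n$, we have $\sigma_{k+1}=1$.

#### 2) What the products reveal

Call the inputs of $X$ and outputs of $X^\top$ *right vectors*, and the other inputs and outputs *left vectors*. Let $\mathcal K_R$ be the span of the right vectors, multiplied by $O^\top$. Let $\mathcal K_L$ be the span of the left vectors, multiplied by $W^\top$. Each has dimension at most $T$.

For independent standard Gaussian vectors $\gamma_1,\dots,\gamma_{2T}\in\mathbb R^n$, define
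$$J:\mathbb R[\zeta]^{2T}\to\mathbb R^n,\qquad Jp=\sum_jp_j(\Sigma)\gamma_j.$$

**Lemma 4.** *Fix the algorithm's random seed. Given the transcript and the restrictions $O|_{\mathcal K_R}$ and $W|_{\mathcal K_L}$, the matrices $O$ and $W$ are independent uniform extensions of these restrictions.*

*Moreover, the run can be coupled with the $\gamma_j$ so that $\mathcal K_L\subseteq J\mathcal V_L$ and $\mathcal K_R\subseteq J\mathcal V_R$, for polynomial spaces that evolve as follows. Both start as the constants. A product with $X$ adjoins $\zeta p$ to $\mathcal V_L$ for some $p\in\mathcal V_R$. A product with $X^\top$ does the same with the sides exchanged.*

*Proof.* We reveal $O$ and $W$ only as needed. Suppose the $t$th product is $Xx$. If $x\notin O\mathcal K_R$, normalize its component orthogonal to $O\mathcal K_R$. The image of this unit vector under $O^\top$ is conditionally uniform on the unit sphere of $\mathcal K_R^\perp$. Generate it by projecting $\gamma_t$ onto that space and normalizing.

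Now $O^\top x\in\mathcal K_R+\langle\gamma_t\rangle$, so $O^\top x=Jp$ for some $p\in\mathcal V_R$. Next reveal $W$ on $\Sigma O^\top x=J(\zeta p)$, which determines the answer. Products with $X^\top$ are symmetric.

Each revelation gives the image or preimage of an already determined vector under one of the two matrices. By invariance of Haar measure, the unrevealed parts remain independent and uniform. ∎

Give $\mathbb R[\zeta]^{2T}$ the Euclidean inner product on coefficients. Let $\Gamma$ be the first $k$ rows of $[\gamma_1,\dots,\gamma_{2T}]$, and let $\Gamma_j$ be the rows belonging to $\zeta_j$. The first $k$ coordinates of $Jp$ are $\Gamma p(\sigma)$.

For large $n$, with probability at least $1-\delta/2$, we have $\|\Gamma\|\lesssim1$ and $\sigma_{\min}(\Gamma_j)^2\gtrsim n$ for every $j$. The latter follows from the law of large numbers. A polynomial of degree at most $T$ is determined by its values at the $T+1$ nodes. So on this event,
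$$\|Jp\|^2\ge\sum_j\|\Gamma_jp(\zeta_j)\|^2\gtrsim n\|p\|^2\qquad(\deg p\le T).\tag{13}$$
All polynomials in Lemma 4 have degree at most $T$.

For a polynomial space $\mathcal V$ with orthonormal basis $(p_r)$, define
$$M(\mathcal V)=\sum_r\Gamma p_r(\sigma)p_r(\sigma)^\top\Gamma^\top.$$
Then $v^\top M(\mathcal V)v$ is the maximum of $(v^\top\Gamma p(\sigma))^2$ over the unit ball of $\mathcal V$.

Write $M_L=M(\mathcal V_L)$, $M_R=M(\mathcal V_R)$ and $M_0=\Gamma\Gamma^\top$. Almost surely $M_0\succ0$. Multiplication by $\zeta$ is an isometry whose range is orthogonal to the constants. Lemma 4 therefore gives, at all times,
$$M_0\preceq M_L\preceq M_0+\sigma^2M_R,\qquad M_0\preceq M_R\preceq M_0+\sigma^2M_L.\tag{14}$$
Each product adds a positive semidefinite matrix of rank at most one to either $M_L$ or $M_R$.

#### 3) Theoretical results

The next proposition treats general algorithms and two restricted classes together.

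**Proposition 2.** *Fix $T\ge2k$ and $0<\delta<1$. Consider an algorithm making at most $T$ products, and a number $\alpha$, in any of the following cases.*

- *(a) The algorithm is arbitrary, and $\alpha=T/k-1$.*
- *(b) It is a Krylov method, and $\alpha=\lfloor T/k\rfloor-1$.*
- *(c) Every run contains more than $T-2k$ consecutive products on the same side, and $\alpha=1$.*

*For all $m\ge n\ge n_0(T,\delta)$, there is a matrix $X$ with $\sigma_{k+1}=1$ on which, with probability at least $1-\delta$,*
$$\|X-\widehat X\|\ge c(T,\delta)\,n^{1/(2\alpha)}.$$

*Proof.* Use the random $X$ above. We first show that, at termination, some unit $v\in\mathbb R^k$ satisfies
$$\min\{v^\top M_Lv,\ v^\top M_Rv\}\lesssim\|\Gamma\|^2\sigma^{2\alpha}.\tag{15}$$

*Case (a).* Put
$$D=M_L+M_R+\sigma^2M_0,\qquad\Phi=\frac{\det M_L\,\det M_R}{\det D}.$$
By (14), $D\preceq4\sigma^2M_L$ and $D\preceq4\sigma^2M_R$. Adding $ww^\top$ to $M_L$ multiplies $\Phi$ by
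$$\frac{1+w^\top M_L^{-1}w}{1+w^\top D^{-1}w}\le4\sigma^2.$$
The same holds for $M_R$. Initially $\Phi=\det M_0/(2+\sigma^2)^k$, so at termination
$$\Phi\le4^T\|\Gamma\|^{2k}\sigma^{2(T-k)}.$$

Let $\lambda$ be the smaller of the least eigenvalues of $M_L$ and $M_R$. If $\lambda\le\sigma^2\|\Gamma\|^2$, then (15) holds because $\alpha\ge1$. Otherwise $D\preceq2(M_L+M_R)$, and
$$\Phi\ge\frac{2^{-k}}{\det(M_L^{-1}+M_R^{-1})}\ge(\lambda/4)^k.$$
Comparing the two bounds on $\Phi$ gives (15).

*Case (b).* Here we replace the coupling of Lemma 4 by a direct representation. Take the $\gamma_j$ to be the starting vectors, multiplied by $O^\top$ or $W^\top$ as appropriate. They are independent standard Gaussians. Represent the vector reached after $t$ products in chain $j$ by $\zeta^t$ in position $j$. Let $\mathcal V_L$ and $\mathcal V_R$ be spanned by the monomials on their respective sides. The inclusions of Lemma 4 and the estimate (13) still hold.

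Put $r=\lfloor T/k\rfloor$. A chain needs $r$ products to reach degree at least $r$ on one side, and $r+1$ products to do so on both. This is at least $(r+1)/2$ per side. Since $k(r+1)>T$, on some side fewer than $k$ chains reach degree $r$ or more. Choose $v$ orthogonal to their columns of $\Gamma$. Only monomials of degree at most $r-1$ then contribute on that side, which gives (15).

*Case (c).* By symmetry, suppose the long block consists of products with $X$, so that it updates only $M_L$. Let $L_-,R_-$ count the updates to $M_L,M_R$ before the block, and let $L_+,R_+$ count those after it. These four numbers sum to less than $2k$.

If $R_-+L_+<k$, choose $v$ in the common kernel of those updates. At the end of the block, $v^\top M_Rv=v^\top M_0v$. By (14), $v^\top M_Lv\le(1+\sigma^2)\|\Gamma\|^2$, and this value never changes again.

Otherwise $L_-+R_+<k$. Choose $v$ in the kernel of those updates, and apply the same argument to $M_R$ at the start of the block. This proves (15).

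*From overlap to error.* Regard $v$ as a vector of $\mathbb R^n$ supported on the first $k$ coordinates. By (13) and (15), with probability at least $1-\delta/2$, one of the two spaces $\mathcal K\in\{\mathcal K_L,\mathcal K_R\}$ satisfies
$$(v^\top x)^2\le C\sigma^{2\alpha}\|x\|^2/n\qquad(x\in\mathcal K).$$
Here $C$ does not depend on $\sigma$. Choose $\sigma=(n/(4C))^{1/(2\alpha)}$, which is at least 1 for large $n$. Then $\operatorname{dist}(v,\mathcal K)\ge1/2$.

Whether some unit vector on the first $k$ coordinates is this far from $\mathcal K_L$ or $\mathcal K_R$ is determined by the data revealed in Lemma 4. Condition on those data, and choose such a vector $v$ from them. Suppose the side is $L$; otherwise transpose the argument. Condition also on $O$. Then $\widehat XOv$ is fixed, while
$$XOv=\sigma Wv=b+\sigma\operatorname{dist}(v,\mathcal K_L)\,Y,$$
where $b$ is fixed and $Y$ is uniform on the unit sphere of a subspace of dimension at least $n-T$.

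If $\|X-\widehat X\|<\sigma/4$, then $Y$ lies within $1/2$ of a fixed point. Its squared inner product with a fixed unit vector is then at least $3/4$. By Markov's inequality, this has probability at most $4/(3(n-T))\le\delta/2$.

Thus $\|X-\widehat X\|\ge\sigma/4$ with probability at least $1-\delta$. Averaging over $X$ gives a fixed matrix with the same property. ∎

The two propositions determine the required budget exactly.

**Corollary 1.** *Fix $k$ and $0<\varepsilon<1/2$. The least $T$ for which the factor $O(n^\varepsilon)$ is achievable on every input, with probability at least $2/3$, is*
$$k+\Big\lceil\frac k{2\varepsilon}\Big\rceil.$$
*Krylov methods need at least $k+k\lceil1/(2\varepsilon)\rceil$ products.*

*Proof.* Proposition 2(a) with $T=2k$ excludes all budgets up to $2k$. For larger $T$, Propositions 1 and 2(a) show that the factor is achievable exactly when $T/k-1\ge1/(2\varepsilon)$. For Krylov methods, Proposition 2(b) requires $\lfloor T/k\rfloor-1\ge1/(2\varepsilon)$. ∎

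## III. ALGORITHM

**Algorithm 1: Fractional SPCA**

**Data:** Products with $X$ and $X^\top$, target rank $k$, and budget $T=(q+2)k+a$.

**Result:** A factored approximation $\widehat X$ of rank at most $k$.

1. Form the reservoir $H=BG$.
2. For $i=1,\dots,k$:
   1. Form the starting vector $z_i$ by (4) and (5).
   2. Apply $q$ deflated products to $\Pi_{i-1}z_i$, and form $\omega_i$ by (6).
   3. Compute $u_i=X\omega_i$ and $y_i=X^\top u_i$, and update the projectors.
3. Return $\widehat X=\sum_iu_iy_i^\top/\|u_i\|^2=UU^+X$.

Apart from the products, the work is $O(mk^2+nkT)$. As in Lazy SPCA, no QR factorization of $U$ is needed. For dimensionality reduction, project the samples onto $\langle y_1,\dots,y_k\rangle$. This is the subspace Lazy SPCA would return from the test vectors $\omega_1,\dots,\omega_k$. By (7), its reconstruction error $\|XP_k\|$ also obeys Proposition 1.

## IV. Example

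### A. Method

Take $k=4$ and $T=10$, the budget of Lazy SPCA with one column of oversampling. Then $q=0$, $a=2$ and $S=n^{1/3}$. Two products $h_1,h_2$ with $X^\top$ are shared among four directions:
$$f_1=n^{1/6}h_1,\quad f_2=n^{1/3}h_1,\quad f_3=n^{1/6}h_2+n^{1/3}h_1,\quad f_4=n^{1/3}h_2.$$

### B. Results

Fractional SPCA achieves the factor $O(n^{1/3})$. Every Krylov method with this budget, including Lazy SPCA, has worst-case factor $\Omega(n^{1/2})$. Table II lists the exponents proved above for nearby budgets.

**Table II. Exponent of $n$ for $k=4$**

| $T$ | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|
| Lower bound for Krylov methods | 1/2 | 1/2 | 1/2 | 1/2 | 1/4 | 1/4 | 1/4 | 1/4 | 1/6 |
| Optimum, attained by Algorithm 1 | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 | 2/9 | 1/5 | 2/11 | 1/6 |

## V. Conclusion

For fixed $k$ and $T\ge2k$, the optimal spectral approximation factor from $T$ matrix-vector products is $\Theta(n^{k/(2(T-k))})$. Unless $k$ divides $T$, independent Krylov chains cannot attain it. The improvement has a necessary cost in sequential work: with $2k+1$ products, only strict alternation of single products can beat $\sqrt n$.

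These results determine the dependence on $n$. The constant obtained in Proposition 1 grows rapidly with $k$, and we make no claim of a practical speedup. The lower bound concerns approximations of $X$ itself, as in (1). The optimal exponent when only a projection subspace is requested is not determined here.
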